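\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Av}{\mathsf A}
\newcommand{\Df}{\mathsf D}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fix}{Fix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The relaxed Ryu splitting method for convex optimization:\\
unconditional convergence and a sharp relaxation threshold}
\author{Claude}
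\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alcantara and Atenas inserted a parameter $\alpha$ into Ryu's three-operator splitting in order to treat nonconvex problems with small stepsizes. We ask whether the modified method still converges on all convex problems with every stepsize, as the original one ($\alpha=1$) does. For $\alpha\neq1$, no fixed norm makes the iteration nonexpansive. We prove that it nevertheless converges for every $\alpha>0$, every stepsize and any three closed convex functions whose subdifferentials sum to zero somewhere, provided that the relaxation parameter $\lambda$ lies below an explicit bound. For all $\alpha\ge4/5$ we find the exact range, $\lambda<\Lambda(\alpha)$, and the worst case is the intersection of three lines in the plane. The threshold is algebraic, satisfies $1-\Lambda(\alpha)\sim(1-\alpha)^4/32$ as $\alpha\to1$, and tends to $48/49$ as $\alpha\to\infty$. For $\alpha<4/5$ we locate the range within a factor of two.
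\end{abstract}

\section{Introduction}\label{s:intro}

Splitting methods minimize a sum of functions by handling one summand at a time. Those that use only proximal steps, such as the Douglas--Rachford method \cite{LM}, typically converge on convex problems for every stepsize, so that no constant of the problem needs to be known. Ryu \cite{Ryu} obtained a method of this kind for three summands, and extensions to any number of summands were developed in \cite{MT,BCN,ACGN}. These results hold for maximal monotone operators and rest on the averagedness of the iteration.

Consider the problem
\begin{equation}\label{e:problem}
\min_{x\in\R^d}\ f_1(x)+f_2(x)+f_3(x).
\end{equation}
Given $\alpha,\gamma,\lambda>0$ and $z_1^0,z_2^0\in\R^d$, the \emph{relaxed Ryu splitting method} of Alcantara and Atenas \cite{AA} computes
\begin{equation}\label{e:method}
\left\{\begin{aligned}
x_1^k&=\prox_{\gamma f_1}(z_1^k),\\
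x_2^k&=\prox_{\frac\gamma\alpha f_2}\big(z_2^k/\alpha+x_1^k\big),\\
x_3^k&=\prox_{\gamma f_3}\big(x_1^k-z_1^k+x_2^k-z_2^k\big),\\
z_i^{k+1}&=z_i^k+\lambda(x_3^k-x_i^k),\qquad i=1,2.
\end{aligned}\right.
\end{equation}
The case $\alpha=1$ is Ryu's method, which converges on convex problems for all $\gamma>0$ and $\lambda\in(0,1)$ \cite[Theorem 4]{Ryu}. In \cite{AA}, taking $\alpha<1$ yields a decreasing envelope, and hence subsequential convergence, when $f_3$ is nonconvex. That analysis requires $f_1$ and $f_2$ to be smooth and $\gamma$ to be small, even if $f_3$ happens to be convex. Our objective is to find out how much of Ryu's convex guarantee survives the modification. We work under the following hypothesis.

\begin{assumption}[Blanket assumption]\label{a:blanket}
The functions $f_1,f_2,f_3:\R^d\to\R\cup\{+\infty\}$ are proper, lower semicontinuous and convex, and $\partial f_1+\partial f_2+\partial f_3$ has a zero.
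\end{assumption}

We call $(\alpha,\lambda)$ \emph{admissible} if $(z_1^k,z_2^k)_k$ converges for every dimension $d$, every problem satisfying Assumption~\ref{a:blanket}, every $\gamma>0$ and every starting point. The three sequences $(x_i^k)_k$ then converge to a common solution of \eqref{e:problem}. For $\lambda\in(0,1]$, put
\begin{equation}\label{e:Phi}
\Phi(\alpha,\lambda)\coloneqq j^2+2j(1-j)\Big(3-\frac\lambda\alpha\Big)-\Big(1-\frac\lambda\alpha\Big)^2,
\qquad\text{where } j=\sqrt{\frac{2-2\lambda}{2-\lambda}}.
\end{equation}
We will see that $\Phi(\alpha,\cdot)$ has exactly one zero $\Lambda(\alpha)$ in $(0,1]$. Our main result, Theorem~\ref{t:main}, states that
\[
\text{for every }\alpha\ge\tfrac45,\qquad (\alpha,\lambda)\text{ is admissible}\iff\lambda<\Lambda(\alpha).
\]
For $\alpha<4/5$, we show that $\lambda<\alpha$ is sufficient and $\lambda<\Lambda(\alpha)$ is necessary, where $\Lambda(\alpha)<2\alpha$. We do not determine the exact range in that case. Some restriction on $\alpha$ is needed, because the equivalence above is false for $\alpha=1/2$.

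The closest earlier work concerns two summands. Ryu \cite[Theorem 2]{Ryu} showed that the Douglas--Rachford method with unequal stepsizes $\gamma_1\ne\gamma_2$ can fail for monotone operators. Nilsson, \AA kerman and Giselsson \cite{NAG} discovered that it converges for all convex functions exactly when the relaxation parameter is below $\min\{2,2\gamma_1/\gamma_2\}$, and they anticipated that other methods would also have larger parameter regions in the convex setting. Santamaria \cite{San} extended their theorem to variable relaxation. We take from \cite{NAG} the idea of correcting the distance to a fixed point by function values. With three summands the answer has a different form. The natural analogue $\min\{1,2\alpha\}$ of their bound is too large for every $\alpha\neq1$, the extremal problem is planar rather than scalar, and we reach the threshold with a merit function that involves two consecutive iterates.

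\begin{remark}[On the technique]
The weighted convexity inequalities in Section~\ref{s:twostep} are Zames--Falb multipliers \cite{ZF}, whose use in optimization goes back to \cite{LRP}. The continuation argument in Lemma~\ref{l:nonneg} is modeled on \cite{MR}. Equation \eqref{e:Phi} was suggested by Kraaijevanger's criterion for diagonal stability of $3\times3$ matrices \cite{Kra}. The proofs below do not rely on results from these works.
\end{remark}

Section~\ref{s:prelim} fixes the notation and writes the method in matrix form. In Section~\ref{s:merit} we build a merit function from Moreau envelopes and reduce convergence to square-summability of the residuals. Section~\ref{s:conv} identifies the threshold and proves the main theorem. Section~\ref{s:examples} contains two counterexamples that delimit it, and Section~\ref{s:conclusion} lists what remains open.

\section{Preliminaries and notation}\label{s:prelim}

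Matrices act blockwise on tuples of vectors of $\R^d$. A quadratic form in such tuples is positive definite if and only if it is so for $d=1$, so we treat the variables as scalars when checking definiteness. The letter $M$ denotes positive constants that may depend on $\alpha$ and $\lambda$, but not on the problem or the iterates. We write
\[
\beta=1-\alpha,\qquad h=\lambda/2,\qquad z=(z_1,z_2),\qquad x=(x_1,x_2,x_3),\qquad r=(x_3-x_1,\,x_3-x_2).
\]
One step of \eqref{e:method} is $z^+=Tz=z+\lambda r$. A superscript $+$ marks quantities computed from $z^+$. Since proximal maps are nonexpansive, the map $z\mapsto x$ is $M$-Lipschitz.

Define
\[
C=\begin{pmatrix}1&0&-1\\0&1&-1\end{pmatrix},\qquad L=C^\top C,\qquad
K_h=K_0-hL=\begin{pmatrix}1-h&0&h\\-\alpha&\alpha-h&h\\h-1&h-1&1-2h\end{pmatrix}.
\]
Then $r=-Cx$, and the optimality conditions of the three proximal steps read
\begin{equation}\label{e:oc}
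g\coloneqq C^\top z-K_0x=C^\top(z+hr)-K_hx,\qquad g_i\in\gamma\,\partial f_i(x_i)\quad(i=1,2,3).
\end{equation}
These conditions determine $x$ from $z$. Expanding gives, for any triple $x$ and $r=-Cx$,
\begin{equation}\label{e:Kform}
\inner{x}{K_hx}=(1-h)\norm r^2-\inner{r_1}{r_2}-\beta\inner{x_2}{x_2-x_1}.
\end{equation}

By \eqref{e:oc}, the fixed points of $T$ are the points $z^*=(x^*+g_1^*,g_2^*)$ with $g_i^*\in\gamma\partial f_i(x^*)$ and $g_1^*+g_2^*+g_3^*=0$. Thus $\fix T\ne\emptyset$, and each such $x^*$ solves \eqref{e:problem}. To \emph{normalize at $z^*$} means to replace $f_i$ by $\gamma f_i(x^*+\cdot)-\gamma f_i(x^*)-\inner{g_i^*}{\cdot}$ and $\gamma$ by $1$. This subtracts $z^*,x^*,g_i^*$ from $z,x_i,g_i$ and leaves $r$ unchanged. A \emph{normalized problem} is thus one with $\gamma=1$ and $f_i\ge0=f_i(0)$. For such a problem,
\[
S\coloneqq\inner xg=\textstyle\sum_i\inner{x_i}{g_i}
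\]
is a sum of nonnegative terms, and \eqref{e:oc} yields
\begin{equation}\label{e:fejer}
\tfrac12\norm{z^+}^2-\tfrac12\norm z^2=\lambda\inner{z+hr}{r}=-\lambda S-\lambda\inner x{K_hx}.
\end{equation}

Let $(\alpha_1,\alpha_2,\alpha_3)=(1,\alpha,1)$ and $y_i=\alpha_ix_i+g_i$, that is,
\[
y_1=z_1,\qquad y_2=z_2+\alpha x_1,\qquad y_3=x_1+x_2-z_1-z_2 .
\]
For a normalized problem, put $F_i=f_i^*(g_i)\ge0$ and $\psi_i=(f_i+\frac{\alpha_i}2\norm\cdot^2)^*$, where the star denotes the convex conjugate. The function $\psi_i$ is a quadratic minus a rescaled Moreau envelope of $f_i$, and
\begin{equation}\label{e:psi}
\nabla\psi_i(y_i)=x_i,\qquad \psi_i(y_i)=F_i+\tfrac{\alpha_i}2\norm{x_i}^2\le\tfrac1{2\alpha_i}\norm{y_i}^2.
\end{equation}
The functions that arise as $\psi_i$ are exactly the convex functions with $\alpha_i^{-1}$-Lipschitz gradient that attain the minimum value $0$ at the origin \cite[Theorem 18.15]{BC}.

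\begin{lemma}\label{l:convex}
For a normalized problem and any two indices $k,l$,
\begin{equation}\label{e:trap}
\Big|F_i^l-F_i^k-\tfrac12\inner{x_i^k+x_i^l}{g_i^l-g_i^k}\Big|\le\tfrac12\inner{x_i^l-x_i^k}{g_i^l-g_i^k}.
\end{equation}
Moreover,
\begin{equation}\label{e:psistep}
\inner{x_i}{y_i^+-y_i}+\tfrac{\alpha_i}2\norm{x_i^+-x_i}^2\le\psi_i(y_i^+)-\psi_i(y_i)\le\inner{x_i^+}{y_i^+-y_i}-\tfrac{\alpha_i}2\norm{x_i^+-x_i}^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $x_i\in\partial f_i^*(g_i)$, we have $\inner{x_i^k}{g_i^l-g_i^k}\le F_i^l-F_i^k\le\inner{x_i^l}{g_i^l-g_i^k}$, which is \eqref{e:trap}. Taking $l=k+1$ and adding the increment of $\frac{\alpha_i}2\norm{x_i}^2$ gives \eqref{e:psistep}.
\end{proof}

All our counterexamples come from the next observation. In it, $\gamma\partial f_i$ is replaced in \eqref{e:oc} by a maximal monotone linear relation $A_i$, and $\C^n$ is identified with $\R^{2n}$.

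\begin{lemma}\label{l:eigen}
Let $\mathbb K\in\{\R,\C\}$, and let $A_1,A_2,A_3$ be $\mathbb K$-linear maximal monotone relations on $\mathbb K^n$. Suppose that $t\in\mathbb K\setminus\{0\}$, $Cx\ne0$ and $-(K_{-t}x)_i\in A_ix_i$ for $i=1,2,3$. Then $1+\lambda/t$ is an eigenvalue of $T$ for every $\lambda>0$.
\end{lemma}

\begin{proof}
For $z=-tCx$ we have $C^\top z-K_0x=-K_{-t}x$. Hence $x$ is the triple computed from $z$, and $Tz=z-\lambda Cx=(1+\lambda/t)z$.
\end{proof}

\section{A merit function for the relaxed Ryu method}\label{s:merit}

When $\alpha\ne1$, the last term of \eqref{e:Kform} has no sign and is only of first order in $r$. We cancel it by adding envelopes to the squared distance. For a normalized problem, define
\[
V(z)\coloneqq\tfrac12\norm z^2+
\begin{cases}
(1-\alpha)\big[\psi_2(y_2)-\psi_1(y_1)-\frac\alpha2\norm{x_1}^2\big],&\alpha\le1,\\[3pt]
(\alpha-1)\big[2\psi_1(y_1)+\psi_3(y_3)-\frac12\norm{x_1}^2-\frac12\norm{x_2}^2\big],&\alpha>1.
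\end{cases}
\]

\begin{proposition}\label{p:merit}
Let $\alpha,\lambda>0$. For every normalized problem and every $z$:
\begin{enumerate}[label=(\roman*)]
\item $\frac12\min\{\alpha^2,\alpha^{-2}\}\norm z^2\le V(z)\le M\norm z^2$;
\item $V(z^+)\le V(z)+M\norm r^2$;
\item if $\lambda<\alpha\le1$, then $V(z^+)\le V(z)-\lambda S-\frac16\lambda\alpha(\alpha-\lambda)\norm r^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The upper bound follows from \eqref{e:psi}, which also gives $\norm{x_1}\le\norm{z_1}$ and $\norm{x_2}\le\norm{x_1}+\norm{z_2}/\alpha$. If $\alpha\le1$, the bracket in $V$ is at least $-\frac{1+\alpha}2\norm{z}^2$. If $\alpha>1$, it is at least $\frac12(\norm{x_1}^2-\norm{x_2}^2)\ge-\frac12(\alpha^{-1}+\alpha^{-2})\norm z^2$. The lower bound follows in both cases.

(ii) All the vectors $x_i-x_2$, $x_i^+-x_i$ and $y_i^+-y_i$ have norm at most $M\norm r$. Up to errors bounded by $M\norm r^2$, the increment of $\psi_i(y_i)$ is therefore $\inner{x_2}{y_i^+-y_i}$, by \eqref{e:psistep}, and that of $\frac12\norm{x_i}^2$ is $\inner{x_2}{x_i^+-x_i}$. Now $y_2-y_1-\alpha x_1=z_2-z_1$ and $2y_1+y_3-x_1-x_2=z_1-z_2$. So in both cases, and up to such an error, the increment of $V-\frac12\norm\cdot^2$ is
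\[
-\lambda\beta\inner{x_2}{r_1-r_2}=-\lambda\beta\inner{x_2}{x_2-x_1}.
\]
Add \eqref{e:fejer}, and use \eqref{e:Kform} and $S\ge0$.

(iii) Put $p=(x_1^+-x_1)/\lambda$, $q=(x_2^+-x_2)/\lambda$ and $v=r_1-r_2=x_2-x_1$. We use the lower bound in \eqref{e:psistep} for $\psi_1$ and the upper bound for $\psi_2$. With \eqref{e:Kform} and \eqref{e:fejer}, this gives $V(z^+)-V(z)\le-\lambda S+\lambda E(\lambda)$, where $E$ is the affine function
\[
E(s)=-\norm r^2+\inner{r_1}{r_2}+\beta\inner v{r_1+\alpha p}
+\frac s2\Big(\norm r^2+\beta\big(2\inner q{r_2}-\norm p^2-\alpha\norm{q-p}^2\big)\Big).
\]
On the one hand,
\[
E(\alpha)=-\tfrac12\norm{\alpha r_1-r_2}^2-\tfrac{\alpha\beta}2\norm{p-r_1}^2-\tfrac\beta2\norm{\alpha(q-p)-r_2}^2\le0.
\]
On the other hand, $\norm p\le\norm{r_1}$ and $1+\beta+\alpha\beta=2-\alpha^2$, so
\[
E(0)=-\norm{r_1}^2-\norm v^2+\inner v{(1+\beta)r_1+\alpha\beta p}\le-\tfrac{\alpha^2}2\big(\norm{r_1}^2+\norm v^2\big)\le-\tfrac{\alpha^2}6\norm r^2.
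\]
Hence $E(\lambda)\le(1-\lambda/\alpha)E(0)$, which proves the claim.
\end{proof}

\begin{corollary}\label{c:summable}
Suppose Assumption~\ref{a:blanket} holds. If $\sum_k\norm{r^k}^2<\infty$, then $(z^k)_k$ converges to a fixed point of $T$. In particular, $(\alpha,\lambda)$ is admissible whenever $\lambda<\alpha\le1$.
\end{corollary}

\begin{proof}
Normalizing at any $z^*\in\fix T$, Proposition~\ref{p:merit}(i)--(ii) gives
\[
\norm{z^k-z^*}^2\le M\norm{z^l-z^*}^2+M\textstyle\sum_{n\ge l}\norm{r^n}^2\qquad(k\ge l).
\]
Thus $(z^k)_k$ has a cluster point $\bar z$, and $\bar z\in\fix T$ because $r^k\to0$. The same inequality with $z^*=\bar z$ shows that $z^k\to\bar z$. The last statement follows by summing Proposition~\ref{p:merit}(iii).
\end{proof}

\section{Convergence of the relaxed Ryu method up to the threshold}\label{s:conv}

\subsection{The threshold and three lines in the plane}

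Let $\lambda_*\in(0,1]$ be a zero of $\Phi(\alpha,\cdot)$, let $j\in[0,1)$ be the corresponding value in \eqref{e:Phi}, and put
\[
h_*=\frac{\lambda_*}2,\qquad u=\frac{\lambda_*}\alpha,\qquad e=2-u,\qquad\phi=j(1-j),\qquad n=2-j^2.
\]
Then $nh_*=1-j^2$, $n(1-h_*)=1$ and $n(1-2h_*)=j^2$. We have $e>0$, since $u\ge2$ would give $\Phi\le-(1-j)^2<0$. The equation $\Phi=0$ can be written in either of the forms
\begin{equation}\label{e:curve}
(e-1)^2=j^2+2(1+e)\phi,\qquad eu+2e\phi=(1-j)^2.
\end{equation}

\begin{lemma}\label{l:boundary}
Let $\Omega_*=\diag(\omega_1^*,\omega_2^*,\omega_3^*)\coloneqq\diag\big(n,\,2e/\alpha,\,n(1-j)^2\big)$.
\begin{enumerate}[label=(\roman*)]
\item $\inner x{\Omega_*K_{h_*}x}=\norm{x_1-ex_2+\phi x_3}^2$ for all $x$.
\item If $\lambda_*<1$, the form $\inner x{\Omega_*K_hx}$ is positive definite for all $h\in[0,h_*)$.
\item There is $x\in(\R^2)^3$ with $Cx\ne0$ and $\inner{x_i}{(K_{h_*}x)_i}=0$ for $i=1,2,3$.
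\end{enumerate}
\end{lemma}

\begin{proof}
(i) Compare the six coefficients. That of $\inner{x_2}{x_3}$ is $eu-(1-j)^2$, which equals $-2e\phi$ by \eqref{e:curve}. The others agree by definition.

(ii) The form is affine in $h$, so by (i) it suffices to treat $h=0$, where it equals
\[
\omega_1^*x_1^2+2e(x_2^2-x_1x_2)+\omega_3^*x_3(x_3-x_1-x_2).
\]
Its restriction to $x_2=0$ is positive definite because $0<\omega_3^*\le\omega_1^*$. Its determinant is $\omega_3^*/4$ times
\[
8en-4e^2-n(1-j)^2(n+4e)=4e(1-j)\big(2-n(1-j)\big)+(1-j)^2(4-n^2),
\]
where we used $e^2=2e(1+\phi)-(1-j)^2$. This is positive since $0<j<1$ and $n<2$.

(iii) Let $\xi=\phi(\phi+u)/(1-j^2+u)$, so that $0\le\xi\le\phi\le1-j^2$. Set
\[
x_3=(1,0),\qquad x_1=\big(-\xi,\sqrt{\xi(1-j^2-\xi)}\big),\qquad x_2=(x_1+\phi x_3)/e.
\]
Then $x_1\ne x_3$ and $\norm{x_1}^2=(1-j^2)\xi$. Since $n(K_{h_*}x)_1=x_1+(1-j^2)x_3$, the first product vanishes. Since $(K_{h_*}x)_2=\frac\alpha2\big((\phi+u)x_3-x_1\big)$, the second is a multiple of $\phi(\phi+u)-(1-j^2+u)\xi=0$. The third then vanishes by (i).
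\end{proof}

\begin{proposition}\label{p:lines}
For each $\alpha>0$, the function $\Phi(\alpha,\cdot)$ has a unique zero $\Lambda(\alpha)$ in $(0,1]$. One has $\Lambda(1)=1$, and $\Lambda(\alpha)<\min\{1,2\alpha\}$ for $\alpha\neq1$. There are three lines through the origin of $\R^2$ for whose indicator functions $T$ has the eigenvalue $1-2\lambda/\Lambda(\alpha)$ for every $\lambda>0$. Hence $(\alpha,\lambda)$ is not admissible if $\lambda\ge\Lambda(\alpha)$.
\end{proposition}

\begin{proof}
A zero exists because $\Phi(\alpha,\lambda)=(1+2/\alpha)\lambda+O(\lambda^2)$ as $\lambda\downarrow0$ and $\Phi(\alpha,1)=-(1-1/\alpha)^2$. If $\alpha=1$, then $\Phi>0$ on $(0,1)$ because $j^2\ge1-\lambda$. If $\alpha\ne1$, every zero is less than $1$, and less than $2\alpha$ since $e>0$. If there were two zeros, Lemma~\ref{l:boundary}(ii) for the larger one would contradict Lemma~\ref{l:boundary}(iii) for the smaller one.

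Take $x$ from Lemma~\ref{l:boundary}(iii), and let $U_i$ be a line through the origin that contains $x_i$ and is orthogonal to $(K_{h_*}x)_i$. Apply Lemma~\ref{l:eigen} with $t=-h_*$ and $A_i$ the normal cone of $U_i$.
\end{proof}

\subsection{A two-step sufficient decrease property}\label{s:twostep}

The weights $\Omega_*$ control oscillations of period two. We control the remaining motion with the convexity inequalities between iterates $k$ and $k+2$, whose terms all vanish on such oscillations.

\begin{definition}\label{d:weights}
Let $\lambda\in(0,1)$. Given positive diagonal matrices $\Omega=\diag(\omega_i)$ and $\Sigma=\diag(\sigma_i)$, a number $\tau$ and a matrix $N\in\R^{2\times3}$, put
\begin{gather*}
P=\omega_1-\omega_2,\qquad Q=\omega_3-\omega_2,\qquad
\kappa=\diag(\beta-\tau,-\beta-\tau,-\tau),\qquad\kappa'=\diag\Big(P,0,-\frac{hQ}{1-h}\Big),\\
\mathcal A(\rho)=(\alpha-h+\tau)\norm{\rho_1}^2+(1-h+\tau)\norm{\rho_2}^2-\alpha\inner{\rho_1}{\rho_2},\\
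\mathcal B(b)=\inner b{\Sigma K_hb}-hP\inner{b_1}{b_1-b_3}+\frac{h^2Q}{1-h}\inner{b_3}{2b_3-b_1-b_2}.
\end{gather*}
We call $(\Omega,\Sigma,\tau,N)$ a \emph{certificate} for $(\alpha,\lambda)$ if the following hold.
\begin{enumerate}[label=(C\arabic*)]
\item The form $\inner x{\Omega K_hx}$ is positive definite.
\item $\omega_i\ge h^2+\frac12|h\kappa_i+\kappa_i'|$ and $\sigma_i\ge h^2+|h\kappa_i-\kappa_i'|$ for $i=1,2,3$.
\item The entries of $N$ satisfy
\begin{align*}
N_{12}-N_{21}&=\alpha(\beta+\tau),\\
N_{11}+N_{13}+N_{21}&=\sigma_1-\sigma_3+P-Q+\tau-h\beta,\\
N_{12}+N_{22}+N_{23}&=\sigma_2-\sigma_3-Q+\tau+h\beta.
\end{align*}
\item The form $\mathcal F(\rho,b)\coloneqq\mathcal A(\rho)+\mathcal B(b)+\inner\rho{Nb}$ is positive definite.
\end{enumerate}
\end{definition}

Call a function of $z$ \emph{elementary} if it is a linear combination, with coefficients independent of the problem, of the values $\psi_i(y_i)$, $\psi_i(y_i^+)$ and of inner products of components of $z$, $x$ and $x^+$. Such a function is bounded in absolute value by $M\norm z^2$.

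\begin{lemma}[Sufficient decrease]\label{l:descent}
If $(\alpha,\lambda)$ has a certificate, then there are $\epsilon>0$ and an elementary function $\mathcal V$ such that, for every normalized problem and every $z$,
\begin{equation}\label{e:descent}
\mathcal V(z^+)\le\mathcal V(z)-\epsilon\big(S+\norm r^2\big).
\end{equation}
\end{lemma}

\begin{proof}
On sequences, define the commuting operators $(\Av v)^k=\frac12(v^{k+1}+v^k)$ and $(\Df v)^k=\frac12(v^{k+1}-v^k)$. They obey the product rules
\[
\Av\inner vw=\inner{\Av v}{\Av w}+\inner{\Df v}{\Df w},\qquad
\Df\inner vw=\inner{\Df v}{\Av w}+\inner{\Av v}{\Df w}.
\]
Along the iteration, put $(a,b,c)=(\Av^2x,\Av\Df x,\Df^2x)$ and $(a',b',c')=(\Av^2g,\Av\Df g,\Df^2g)$. We write $\simeq$ for equality up to the increment, from $z^k$ to $z^{k+1}$, of an elementary function. Then $\Av\Df F_i\simeq0$. By the second product rule, $\inner{c_i}{b_i'}\simeq-\inner{b_i}{c_i'}$, and $\inner a{Hb}\simeq0\simeq\inner b{Hc}$ for every symmetric matrix $H$. We estimate in two ways the quantity
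\[
J=h^2\inner a{a'}+\inner b{(\Omega+\Sigma)b'}+\inner c{\Omega c'}-h\inner a{\kappa b'}-\inner b{\kappa'c'}.
\]

\emph{Using convexity.} Averaging \eqref{e:trap} over the index pairs $(k,k+1)$ and $(k+1,k+2)$, and applying it to $(k,k+2)$, gives respectively
\begin{align}
\big|\Av\Df F_i-\inner{a_i}{b_i'}-\inner{b_i}{c_i'}\big|&\le\inner{b_i}{b_i'}+\inner{c_i}{c_i'},\label{e:lag1}\\
\big|\Av\Df F_i-\inner{a_i}{b_i'}-\inner{c_i}{b_i'}\big|&\le2\inner{b_i}{b_i'}.\label{e:lag2}
\end{align}
Let $E_i$ and $E_i'$ be the expressions inside the absolute values in \eqref{e:lag1} and \eqref{e:lag2}. Since $\Av^2S=\inner a{a'}+2\inner b{b'}+\inner c{c'}$, we have
\begin{align*}
J\simeq h^2\Av^2S&+\sum_i\Big[(\omega_i-h^2)\big(\inner{b_i}{b_i'}+\inner{c_i}{c_i'}\big)+\tfrac12(h\kappa_i+\kappa_i')E_i\Big]\\
&+\sum_i\Big[(\sigma_i-h^2)\inner{b_i}{b_i'}+\tfrac12(h\kappa_i-\kappa_i')E_i'\Big].
\end{align*}
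Every bracket is nonnegative by (C2), so the right-hand side is at least $h^2S^k/4$.

\emph{Using the iteration.} By \eqref{e:oc}, $g=C^\top\Av z-K_hx$ and $\Df z=-hCx$. Hence
\[
b'=-hLa-K_hb,\qquad c'=-hLb-K_hc,\qquad
h\inner a{a'}=-\tfrac12\Df\norm{\Av^2z}^2-h\inner a{K_ha}.
\]
Substituting, and writing $W=L(\Omega+\Sigma)-\kappa K_h$, we obtain
\[
-J\simeq h^2\inner a{(K_h-\kappa L)a}+\mathcal B(b)+h\inner a{Wb}+\inner b{\Omega K_hb}+\inner c{\Omega K_hc}+\inner b{(hL\Omega-\kappa'K_h)c}.
\]
Three terms simplify. First, the symmetric part of $K_h-\kappa L$ annihilates $(1,1,1)$, so setting $a_3=0$ shows that $\inner a{(K_h-\kappa L)a}=\mathcal A(Ca)$. Second, the right-hand sides in (C3) are $W_{12}-W_{21}$, $W_{13}-W_{31}$ and $W_{23}-W_{32}$, so (C3) says that $W-C^\top N$ is symmetric. Third, $hL\Omega-\kappa'K_h$ is symmetric by the choice of $\kappa'$. Therefore
\[
-J\simeq\mathcal F(hCa,b)+\inner b{\Omega K_hb}+\inner c{\Omega K_hc}.
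\]
By (C1) and (C4), the right-hand side dominates a positive multiple of $\norm{Ca}^2+\norm b^2+\norm c^2$, and hence of $\norm{r^k}^2$, because $r^k=-C(a-2b+c)^k$. Adding the estimates for $J$ and $-J$ gives \eqref{e:descent}.
\end{proof}

Inequality \eqref{e:descent} is useful only if $\mathcal V$ is bounded below. This turns out to be automatic.

\begin{lemma}\label{l:nonneg}
The function $\mathcal V$ of Lemma~\ref{l:descent} is nonnegative for every normalized problem.
\end{lemma}

\begin{proof}
Consider the linear iteration in which $x_i=\eta_iy_i/\alpha_i$. For $\eta=(1,1,0)$ its eigenvalues are $1-\lambda$ and $1-\lambda/\alpha$. They lie in $(-1,1)$, since (C1) forces $h<\alpha$. By continuity we can fix $\eta\in(0,1)^3$ for which this iteration still converges to $0$. For $s\in[0,1]$, let
\[
\psi_i^s=s\psi_i+(1-s)\frac{\eta_i}{2\alpha_i}\norm\cdot^2.
\]
As noted after \eqref{e:psi}, these functions come from a normalized problem. Let $\mathcal V^s$ be the function $\mathcal V$ for that problem.

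We have $\norm{\nabla\psi_i^s(y)-\nabla\psi_i^{s'}(y')}\le M(\norm{y-y'}+|s-s'|\norm y)$. So for fixed $z$, the vectors $x_i,y_i,x_i^+,y_i^+$ are bounded by $M\norm z$ and are $M\norm z$-Lipschitz in $s$. As also $|\psi_i^s(y)-\psi_i^{s'}(y)|\le M|s-s'|\norm y^2$, we get
\begin{equation}\label{e:cont}
|\mathcal V^s(z)-\mathcal V^{s'}(z)|\le M|s-s'|\norm z^2.
\end{equation}
The set $I=\{s\in[0,1]:\mathcal V^s\ge0\text{ everywhere}\}$ is therefore closed. It contains $0$, because $\mathcal V^0$ decreases along orbits and these tend to the origin.

Let $s\in I$ with $s<1$. Writing $\tilde x_i=\nabla\psi_i(y_i)$ and $\tilde g_i=y_i-\alpha_i\tilde x_i$, we have
\[
x_i=s\tilde x_i+(1-s)\eta_iy_i/\alpha_i,\qquad g_i=s\tilde g_i+(1-s)(1-\eta_i)y_i.
\]
The products $\inner{\tilde x_i}{\tilde g_i}$, $\inner{\tilde x_i}{y_i}$ and $\inner{y_i}{\tilde g_i}$ are nonnegative, so
\[
\inner{x_i}{g_i}\ge(1-s)^2\eta_i(1-\eta_i)\norm{y_i}^2/\alpha_i.
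\]
Since $\norm z\le M(\norm{y_1}+\norm{y_2})$, it follows that $S\ge\mu_s\norm z^2$ for some $\mu_s>0$. Now \eqref{e:descent} and $\mathcal V^s(z^+)\ge0$ give $\mathcal V^s(z)\ge\epsilon\mu_s\norm z^2$. By \eqref{e:cont}, $I$ contains a neighborhood of $s$ in $[0,1]$. Hence $\max I=1$.
\end{proof}

\subsection{Construction of certificates}

Let $\alpha\ge4/5$, $\alpha\ne1$ and $\lambda<\Lambda(\alpha)$, and let $j,u,e,\phi$ belong to $\lambda_*=\Lambda(\alpha)$. Then $e\ge3/4$ and $0<\phi\le1/4$. From \eqref{e:curve},
\[
h_*\omega_2^*=eu,\qquad h_*(\omega_3^*-\omega_2^*)=\phi(2e-\phi)>0,\qquad h_*(\omega_1^*-\omega_3^*)=\phi(2+\phi).
\]
We take for $\Omega$ a positive multiple of $\Omega_*$, so that (C1) holds by Lemma~\ref{l:boundary}(ii). The multiple is fixed by prescribing $Q>0$, and then
\begin{equation}\label{e:R}
P=(1+R)Q\quad\text{with}\quad R\coloneqq\frac{2+\phi}{2e-\phi}>0,\qquad\quad\omega_1>\omega_3>\omega_2\ge\frac{uQ}{2\phi}.
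\end{equation}

\begin{lemma}\label{l:large}
If $\alpha>1$ and $\lambda<\Lambda(\alpha)$, then $(\alpha,\lambda)$ has a certificate.
\end{lemma}

\begin{proof}
Put $\delta=\alpha-1$ and $\mu=\frac34(1-h)+h^2\in[\frac{39}{64},\frac34]$, and choose
\[
\tau=\delta,\qquad Q=(1-h)\delta,\qquad\Sigma=\diag\big(\mu+2\delta,\ \mu,\ \mu+\tfrac34\delta\big).
\]
Here $1<e<2$, so \eqref{e:curve} gives $j\le e-1$ and $\phi\le(e-1)/6$. Consequently $R\le1$. If $\alpha\ge3/2$, then $e-1\ge1/3$, so $9\phi\le8(e-1)-2$, which means $R\le4/5$.

\emph{Condition (C2).} We have $\delta u=(e-1)-(1-\lambda_*)\ge j-j^2=\phi$, so $\omega_2\ge(1-h)/2\ge h^2$ by \eqref{e:R}. Moreover $h\kappa=-h\delta\diag(2,0,1)$ and $\kappa'=\diag(P,0,-h\delta)$. The conditions on $\omega_1,\omega_3$ follow from $P\ge Q\ge h\delta$. Those on $\Sigma$ follow from $\mu\ge h^2$ and $P+2h\delta\le2\delta$.

\emph{Condition (C3).} It holds for $Nb=\delta\big(l(b_1,b_3),-\frac34b_3\big)$, where $l$ is any linear form with $l(1,1)=\frac94+h+R(1-h)$.

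\emph{Condition (C4).} Let $m=1$ if $\alpha\ge3/2$, and $m=2$ otherwise. Since $h\le1/2$ and $1/(2\delta)\ge m-1$,
\[
\mathcal A/\delta\ge2\rho_1^2+\rho_2^2-\rho_1\rho_2+(m-1)(\rho_1-\rho_2)^2.
\]
By \eqref{e:Kform}, $\inner b{K_hb}\ge\delta b_2(b_2-b_1)$. With $\nu=2h+(1+R)h(1-h)$, this gives
\[
\mathcal B/\delta\ge\mu\Big(b_2-\frac{b_1+b_3}2\Big)^2+\Big(2-\nu-\frac\mu4\Big)b_1^2+\Big(\nu-\frac{3\mu}2\Big)b_1b_3+\frac{7\mu-3}4b_3^2.
\]
The resulting lower bound for $\mathcal F/\delta$ is strictly convex in $(\rho,b_2)$, and its minimum over these variables is
\begin{equation}\label{e:reduced}
G(b_1,b_3)-\frac m{8m-1}\,\tilde l(b_1,b_3)^2,\qquad\tilde l=l-\frac{3(2m-1)}{8m}b_3,
\end{equation}
where $G=Xb_1^2+Yb_1b_3+Zb_3^2$ with
\[
X=2-\nu-\frac\mu4,\qquad Y=\nu-\frac{3\mu}2,\qquad Z=\frac{7\mu-3}4-\frac9{64m}.
\]
For fixed $R$ and $h\in[0,\frac12]$, we have $d\nu/dh\ge2$ and $|d\mu/dh|\le\frac34$. Thus $X$ decreases and $Y$ increases with $h$, so that $X\ge(19-8R)/32$ and $Y\le(5+4R)/16$. This leads to the following bounds.
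\begin{center}
\begin{tabular}{ccccccc}
\toprule
$m$&$R\le$&$X\ge$&$Y\le$&$Z\ge$&$G(1,1)=$&$|\tilde l(1,1)|\le$\\
\midrule
$1$&$4/5$&$63/160$&$41/80$&$45/256$&$71/64$&$111/40$\\
$2$&$1$&$11/32$&$9/16$&$63/256$&$151/128$&$43/16$\\
\bottomrule
\end{tabular}
\end{center}
If $Y\ge0$, the table gives $Y^2<0.27<4XZ$ for $m=1$, and $Y^2<0.32<4XZ$ for $m=2$. If $Y<0$, then $|Y|\le\frac98$ and $X=2-\frac74\mu+|Y|\ge\frac{11}{16}+|Y|$, so
\[
4XZ\ge\tfrac{45}{64}\big(\tfrac{11}{16}+|Y|\big)>Y^2.
\]
Hence $G$ is positive definite.

Only the value $\tilde l(1,1)$ is prescribed. Choose $\tilde l$ to vanish on the $G$-orthogonal complement of $(1,1)$. Then $\tilde l^{\,2}\le\tilde l(1,1)^2\,G/G(1,1)$. In both rows of the table, $\frac m{8m-1}\tilde l(1,1)^2<1.101<G(1,1)$. So \eqref{e:reduced} is positive definite, and so is $\mathcal F$.
\end{proof}

\begin{lemma}\label{l:small}
If $4/5\le\alpha<1$ and $\alpha\le\lambda<\Lambda(\alpha)$, then $(\alpha,\lambda)$ has a certificate.
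\end{lemma}

\begin{proof}
Here $0<\beta\le1/5$ and $\varepsilon\coloneqq\frac12-h\in(0,\beta/2]$. Since $1<u\le1/\alpha$, we have $0<1-e\le\frac54\beta$. Then \eqref{e:curve} gives $\phi\le\beta^2/2\le1/50$, so $R\le7/5$. Choose
\[
\tau=\frac\beta5,\qquad Q=\frac\beta4,\qquad\sigma_2=1,\qquad\sigma_3=1+\frac{23}{20}\beta,\qquad\sigma_1=\sigma_3+\Big(1-\frac R4\Big)\beta.
\]

\emph{Condition (C2).} By \eqref{e:R}, $\omega_i\ge1/(4\beta)\ge1$. Also $\sigma_i\ge1$, while $|h\kappa_i|$ and $|\kappa_i'|$ are at most $\frac35\beta$.

\emph{Condition (C3).} It holds for $Nb=\beta\,(l(b),-l(b))$, where $l$ is any linear form on $\R^3$ with
\begin{equation}\label{e:l}
l(w,w,b_3)=\tfrac65\alpha w+\big(\tfrac7{10}+\varepsilon\big)b_3.
\end{equation}

\emph{Condition (C4).} With $v=\rho_1-\rho_2$,
\[
2\mathcal A=\big(1-\tfrac{41}{20}\beta\big)v^2+\tfrac45\beta\big(\rho_2-\tfrac34v\big)^2+2\varepsilon\norm\rho^2
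\ge\frac\beta\chi v^2+\tfrac45\beta\big(\rho_2-\tfrac34v\big)^2,
\qquad\chi\coloneqq\frac\beta{0.59+\varepsilon}.
\]
Let $\mathcal B_{1/2}$ be the form $\mathcal B$ with $h$ replaced by $\frac12$ and with $\Sigma,P,Q$ unchanged. Then
\[
\tfrac2\beta\mathcal B_{1/2}=\tfrac1\beta(b_1-b_2)^2-2b_2(b_2-b_1)+\big(1.9-\tfrac R2\big)b_1^2+b_1b_3-1.4\,b_2b_3+0.5\,b_3^2.
\]
With $(v_1,v_2)=Cb$ and $\vartheta=\frac{1+h}{1-h}\in[1,3]$, we also have
\[
\frac{\mathcal B-\mathcal B_{1/2}}\varepsilon=(\sigma_1+P)v_1^2+v_2^2+\beta b_3\Big(\frac{5+\vartheta}4v_1+\frac{5\vartheta-23}{20}v_2\Big)\ge-\frac54\beta^2b_3^2,
\]
because the two fractions in the parentheses are at most $2$ and $1$ in absolute value. Since $\frac52\varepsilon\beta\le0.05$, it follows that
\[
\tfrac2\beta\mathcal B\ge G(b)\coloneqq6.2\,b_1^2-8\,b_1b_2+3\,b_2^2+b_1b_3-1.4\,b_2b_3+0.45\,b_3^2.
\]
The leading principal minors of $G$ are $6.2$, $2.6$ and $0.182$, so $G$ is positive definite. After minimizing over $\rho$, it remains to choose $l$ so that $G-\chi l^2$ is positive definite.

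From $\beta\le0.2$, $\alpha\beta\le0.16$ and $0\le\varepsilon\le0.1$ we get
\[
\chi\big(\tfrac65\alpha\big)^2\le0.4,\qquad\chi\cdot\tfrac65\alpha\big(\tfrac7{10}+\varepsilon\big)\le0.23,\qquad\chi\big(\tfrac7{10}+\varepsilon\big)^2\le0.19.
\]
As $G(w,w,b_3)=1.2\,w^2-0.4\,wb_3+0.45\,b_3^2$, on the plane $b_1=b_2=w$ we obtain
\[
G-\chi l^2\ge0.8\,w^2-0.86\,|wb_3|+0.26\,b_3^2.
\]
This is positive away from the origin, since $0.86^2<4\cdot0.8\cdot0.26$. Extend $l$ from \eqref{e:l} so that it vanishes on the $G$-orthogonal complement of the plane. Then $G-\chi l^2$ is positive definite on $\R^3$.
\end{proof}

\subsection{The main result}

\begin{theorem}[Unconditional convergence of the relaxed Ryu method]\label{t:main}
Let $\alpha,\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\ge4/5$, then $(\alpha,\lambda)$ is admissible if and only if $\lambda<\Lambda(\alpha)$.
\item If $\alpha<4/5$, then $(\alpha,\lambda)$ is admissible when $\lambda<\alpha$, and is not admissible when $\lambda\ge\Lambda(\alpha)$.
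\end{enumerate}
In the admissible cases just listed, under Assumption~\ref{a:blanket} and for every $\gamma>0$,
\begin{equation}\label{e:rate}
\sum_{k=0}^\infty\norm{z^{k+1}-z^k}^2\le M\dist(z^0,\fix T)^2,
\end{equation}
where $M$ depends only on $\alpha$ and $\lambda$.
\end{theorem}

\begin{proof}
The negative statements are in Proposition~\ref{p:lines}. For the positive ones, normalize at an arbitrary $z^*\in\fix T$. If $\lambda<\alpha\le1$, we sum Proposition~\ref{p:merit}(iii). In the remaining cases, Lemma~\ref{l:large} or Lemma~\ref{l:small} provides a certificate, and we sum \eqref{e:descent} using Lemma~\ref{l:nonneg}. Either way,
\[
\textstyle\sum_k\big(S^k+\norm{r^k}^2\big)\le M\norm{z^0-z^*}^2.
\]
This proves \eqref{e:rate}, and convergence follows from Corollary~\ref{c:summable}.
\end{proof}

\begin{remark}[Size of the threshold]
Since $\Phi(1,\cdot)>0$ on $(0,1)$, we have $\Lambda(\alpha)\to1$ as $\alpha\to1$. Then \eqref{e:curve} gives $j\sim(1-\alpha)^2/4$, so
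\[
1-\Lambda(\alpha)=\frac{j^2}{2-j^2}\sim\frac{(1-\alpha)^4}{32}.
\]
For $\alpha=0.99$, the value used in the experiments of \cite{AA}, Ryu's interval $(0,1)$ shrinks by about $3\cdot10^{-10}$. For $\alpha>1$, the inequality $(e-1)^2<1$ forces $j<1/3$. As $\alpha\to\infty$, \eqref{e:curve} becomes $(1-j)(1-5j)=0$, so $j\to1/5$ and $\Lambda(\alpha)\to48/49$.
\end{remark}

\begin{remark}[Smooth summands]
Smoothness does not raise the threshold if all stepsizes are allowed. Take $f_i=\frac12\dist(\cdot,U_i)^2$ with the lines of Proposition~\ref{p:lines}. As $\gamma\to\infty$, the proximal maps tend to the projections, so for $\lambda>\Lambda(\alpha)$ and large $\gamma$ the spectral radius of $T$ exceeds $1$. The larger values of $\lambda$ permitted in \cite{AA} therefore depend on the stepsize being restricted.
\end{remark}

\section{Counterexamples}\label{s:examples}

We first show that Theorem~\ref{t:main}(i) does not extend to all $\alpha>0$.

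\begin{proposition}\label{p:half}
The pair $(\frac12,\frac9{10})$ is not admissible, although $\Lambda(\frac12)>\frac9{10}$.
\end{proposition}

\begin{proof}
We have $\Phi(\frac12,\frac9{10})>0.12$ and $\Phi(\frac12,1)<0$, so $\Lambda(\frac12)>\frac9{10}$. Let $\alpha=\frac12$, $\lambda=\frac9{10}$ and $t=-\frac9{20}+\ii$. Then $1+\lambda/t$ has modulus one and differs from $1$. We apply Lemma~\ref{l:eigen} to the normal cones of three complex lines $U_i\subset\C^2$, with orthogonal projections $\Pi_i$.

Let $U_3$ be spanned by a unit vector $x_3$, and choose $U_1$ with $\norm{\Pi_1x_3}^2=\frac23$. Put
\[
x_1=\frac t{1+t}\Pi_1x_3,\qquad v=\frac{\alpha x_1+tx_3}{\alpha+t},\qquad x_2=\Pi_2v.
\]
For any $U_2$ we have $x_1\ne x_3$ and $(K_{-t}x)_i\perp U_i$ for $i=1,2$. The condition for $i=3$ is
\[
x_3^{\mathsf H}\Pi_2v=\zeta\coloneqq\frac{1+\frac43t}{1+t}.
\]
As $U_2$ varies, the left-hand side fills the numerical range of the matrix $vx_3^{\mathsf H}$. By the elliptical range theorem \cite{Li}, this is the elliptical disk with foci $0$ and $x_3^{\mathsf H}v$ and major axis of length $\norm v$. So a suitable $U_2$ exists if $|\zeta|+|\zeta-x_3^{\mathsf H}v|\le\norm v$. After multiplication by $|1+t|\,|\alpha+t|$, this reads
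\[
\big|\tfrac12+t\big|\,\big|1+\tfrac43t\big|+\big|\tfrac12+\tfrac13t(1+t)\big|\le|t|\sqrt{\tfrac23\big|\tfrac32+t\big|^2+\tfrac13|1+t|^2}.
\]
The terms on the left are less than $1.394$ and $0.091$, and the right-hand side exceeds $1.485$.
\end{proof}

The last result shows that Theorem~\ref{t:main} cannot be obtained from the averaged frameworks of \cite{MT,BCN,ACGN}. Its first part is the analogue for \eqref{e:method} of Ryu's two-operator counterexample \cite{Ryu}, and likewise uses rotations of the plane.

\begin{proposition}\label{p:monotone}
Let $\alpha\ne1$ and $\gamma=1$.
\begin{enumerate}[label=(\roman*)]
\item There are strongly monotone linear maps $A_1,A_2,A_3$ on $\R^2$ for which the resolvent version of \eqref{e:method} has an unbounded orbit for every $\lambda>0$.
\item For no $\lambda>0$ is there a norm on $\R^2\times\R^2$ in which $T$ is nonexpansive for all problems on $\R^2$ satisfying Assumption~\ref{a:blanket}.
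\end{enumerate}
\end{proposition}

\begin{proof}
(i) We take the $A_i$ to be complex numbers acting on $\C$. With $s=1/t$ and $x_3=1$, the relations of Lemma~\ref{l:eigen} become
\[
x_1=\frac1{1+(1+A_1)s},\qquad x_2=\frac{1+\alpha sx_1}{1+(\alpha+A_2)s},\qquad A_3=(\alpha-A_1)x_1+(\beta-A_2)x_2-1.
\]
For $A_1=0$ and $A_2=\ii$ they give $A_3=-\ii-(1+\alpha+\ii\beta)s+O(s^2)$. Fix $s=\ii\beta\varepsilon$ with $\varepsilon>0$ small. Then $\operatorname{Re}A_3=\beta^2\varepsilon+O(\varepsilon^2)>0$, and this persists when a small positive number is added to $A_1$ and $A_2$. Finally, $x_1\neq x_3$ and $|1+\lambda s|>1$.

(ii) Let $(z^k)_k$ be the unbounded orbit from (i), and let $g_i^k=A_ix_i^k$. For each $k$, the functions $f_i=\max\{0,\inner{g_i^k}\cdot\}$ form a normalized problem with $g_i^k\in\partial f_i(x_i^k)$. Its operator $T$ fixes $0$ and maps $z^k$ to $z^{k+1}$. A norm as in the statement would thus be nonincreasing along $(z^k)_k$, a contradiction.
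\end{proof}

\section{Conclusion}\label{s:conclusion}

The parameter $\alpha$ destroys the nonexpansiveness of Ryu's method, but on convex minimization problems it places no restriction on the stepsize. For $\alpha\ge4/5$, its only cost is to shorten the relaxation interval from $(0,1)$ to $(0,\Lambda(\alpha))$. The exact interval for $\alpha<4/5$ remains open. The constant $4/5$ comes from the particular certificate in Lemma~\ref{l:small}, and we do not expect it to be optimal. By Proposition~\ref{p:half}, the smallest value of $\alpha$ beyond which three lines in the plane are always the worst case lies between $1/2$ and $4/5$.

\end{document}
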